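\documentclass[10pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic,parskip}
\usepackage[round]{natbib}
\usepackage[colorlinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem*{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Cov}{\mathrm{Cov}}

\title{Local Linear Attention in One Pass:\\ Sharp Risk Bounds for Reading the Cache Once in Random Order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Local Linear Attention (LLA) removes the boundary bias of Softmax Attention, but it solves a linear system for every query and rereads the key-value cache at each solver iteration.
We determine how much of its accuracy can be kept when the cache is read only once.
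Accuracy is measured by the mean squared error in the local linear model for which the LLA weights are optimal.
For RBF weights with bandwidth $h$, ridge $\lambda$ and tiles of $B$ tokens, the answer is governed by $L=Bh/(e\lambda)$.
First, we give a solver-free algorithm that visits the tiles once in random order and keeps $O(d)$ numbers per query.
For every set of keys, its expected risk is at most $1+(\frac14+o(1))L\log\frac1L$ times that of LLA as $L\to0$, and at most $O(L)$ times that of LLA for large $L$.
These bounds are uniform in the context length, the dimension and the condition number.
Next, we prove matching worst-case lower bounds, including the constant $\frac14$, for all single-query one-pass algorithms with $o(d^2)$ bits of state, as $d\to\infty$ with $B,h,\lambda$ fixed.
In the same setting, every deterministic reading order has an unbounded risk ratio.
Finally, for i.i.d.\ bounded keys in fixed dimension and $C^2$ targets, the clipped output attains the local linear rate $n^{-4/(d+4)}$.
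\end{abstract}

\section{Introduction}
An attention head can be read as a regression method that is fitted to the key-value pairs in its context \citep{wang}.
Softmax Attention is then the local constant estimator.
\citet{lla} replaced it by the local linear estimator and showed that the resulting mechanism, LLA, has smaller boundary bias.
The improvement is expensive.
FlashAttention \citep{dao} reads the cache once and keeps $O(d)$ numbers per query.
LLA either accumulates $d\times d$ matrices for each query or, as in FlashLLA, runs conjugate gradients (CG) and reads all keys again at every iteration.
\citet{lla} leave open whether a cheaper algorithm can retain the estimation quality of LLA.
Their follow-up, Parallax \citep{parallax}, identifies the solver as the obstacle to scaling and replaces its output by a learned vector, which need not be close to the solution for the given cache.
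This leads to our question: \emph{how close to LLA can an attention kernel come with one pass over the cache and the state size of FlashAttention?}

We answer it in terms of the \emph{tile load} $L$, which compares the second moment of one tile with the ridge.
For RBF weights one can take $L=Bh/(e\lambda)$ for all keys.
The load does not grow with the context, whereas the condition number of the system solved by CG can.
Our results are the following.
\begin{itemize}
\item We propose \emph{SweepLLA}, which reads the tiles once in random order and uses four matrix products per tile.
In the local linear model, and for arbitrary keys, its expected risk exceeds that of LLA by a fraction $O(L\log(2+1/L))$.
For small $L$ this fraction is at most $(\frac14+o(1))L\log\frac1L$ (Theorem~\ref{thm:upper}).
\item We show that the order of this bound for every $L$, and its constant for small $L$, are optimal in the worst case.
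The lower bound concerns one query and $o(d^2)$ bits of state as $d\to\infty$, and it allows arbitrary nonlinear computation.
It also shows that the reading order has to be random (Theorem~\ref{thm:lower}).
\item We extend the guarantee beyond the model.
For arbitrary values we bound the distance to the LLA output.
For i.i.d.\ bounded keys in fixed dimension and $C^2$ targets, the clipped output has the rate $n^{-4/(d+4)}$ that motivated LLA (Propositions~\ref{prop:free} and~\ref{prop:rate}).
\end{itemize}

\subsection{Related Works.}
\paragraph{Attention with Inner Solvers.}
MesaNet \citep{mesa} and FlashLLA \citep{lla} solve ridge systems by CG.
For methods that see a system only through matrix-vector products, the number of products must grow with the condition number \citep{dem,shamir26}.
SweepLLA avoids this model by updating its state after every tile.
Parallax \citep{parallax} also makes one pass with four matrix products per tile, but fixes its probe vector before reading the cache.
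Streaming approximations of Softmax Attention \citep{balancekv,chen} address a different problem, that of compressing the cache.

\paragraph{One-Pass Least Squares.}
Averaged and variance-reduced stochastic gradient methods compete with empirical risk minimization on i.i.d.\ streams \citep{pj,bm,frostig}.
Applied directly to LLA, they store a $d\times d$ slope for each query.
\citet{shamir16} analyzes sampling without replacement, including a variance-reduced method for ridge regression that uses additional full-gradient passes.
We construct the attention weights directly, and choose each weight to correct the imbalance left by earlier ones.
This idea appears in the decorrelation method of \citet{deshpande}, and our energy identities are in the tradition of the analysis of the LMS filter \citep{hsk}.
The new ingredients are the feedback schedule and a comparison with LLA that holds for every fixed cache and has the optimal leading constant.

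\paragraph{Memory Lower Bounds.}
\citet{dks} prove that approximately solving a consistent linear system in one random-order pass takes $\Omega(d^2)$ bits.
\citet{ssv} show that subquadratic memory slows convergence in nearly noiseless regression.
We bound instead the excess risk of a single prediction, including the well-conditioned regime where this excess is small.
Our proof combines a van Trees argument \citep{gl} with the fact that a short message retains little of a Gaussian score, as in \citet{bho}.
Theorem~\ref{thm:lower}(ii) is close in spirit to the one-round bound of \citet{as}.

\subsection{Notation.}
We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\odot$ for the entrywise product.
Logarithms are natural.
Unless stated otherwise, $c$ and $C$ are positive absolute constants that may change from line to line.

\section{Beyond the Iterative Solver}
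We first describe LLA as an optimal choice of weights.
We then state the upper and lower bounds for one pass, followed by their consequences for general values.

\subsection{Local Linear Attention as Optimal Weighting}
\paragraph{Formulation.}
Fix a query $q\in\R^d$, pairs $(k_j,v_j)\in\R^d\times\R^d$ for $j\le n$, and a ridge $\lambda>0$.
Let $z_j=k_j-q$, and let $w_j>0$ be weights determined by $q$ and $k_j$.
Masked tokens are omitted.
LLA returns the intercept $b$ of the problem
\begin{equation}\label{eq:objective}
\mathcal L^\star=\min_{b,W}\ \sum_j w_j\|v_j-b-Wz_j\|^2+\lambda\|W\|_F^2 .
\end{equation}
To write the solution, define
\[
\mathcal Q(\rho)=\sum_j w_j(1-z_j^\top\rho)^2+\lambda\|\rho\|^2,\qquad
\rho^\star=\arg\min\mathcal Q,\qquad \delta=\mathcal Q(\rho^\star),\qquad s_j^\star=w_j(1-z_j^\top\rho^\star).
\]
The output is $o^{\rm LLA}=\delta^{-1}\sum_js^\star_jv_j$ \citep{lla}.
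The probe $\rho^\star$ is the vector that FlashLLA computes by CG.

\paragraph{Risk.}
The \emph{local linear model} associated with \eqref{eq:objective} is
\begin{equation}\label{eq:model}
v_j=b+Wz_j+w_j^{-1/2}\xi_j ,
\end{equation}
where all entries of $b$, $\sqrt\lambda\,W$ and $\xi_1,\dots,\xi_n$ are independent standard Gaussians.
The keys are arbitrary and fixed.
The risk of an output $o$ is $\E\|o-b\|^2/d$.
If the weights $s_j$ sum to one and do not depend on the values, then $\sum_js_jv_j$ has risk
\[
J(s)=\sum_j\frac{s_j^2}{w_j}+\frac1\lambda\Bigl\|\sum_js_jz_j\Bigr\|^2 .
\]
The two terms are the variance and the first-order bias.
The normal equations give $\sum_js_j^\star z_j=\lambda\rho^\star$.
Hence $J(s^\star)=\delta$, and the inner product of $s^\star$ with any $s$ in the quadratic form $J$ is $\sum_js_j$.
Consequently
\begin{equation}\label{eq:pyth}
\sum_js_j^\star=\delta,\qquad J(s-s^\star)=J(s)-2\sum_js_j+\delta,\qquad
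J(s)=\frac1\delta+J\Bigl(s-\frac{s^\star}{\delta}\Bigr)\ \text{ if }\sum_js_j=1 .
\end{equation}
So LLA has risk $1/\delta$, the least among weights that sum to one.
We call $\delta\,\E\|o-b\|^2/d$ the \emph{risk ratio} of $o$.

The risk ratio of Softmax Attention is unbounded for every kernel and ridge.
Indeed, take keys that affinely span $\R^d$ and have $\sum_jw_jz_j\ne0$, and repeat them many times.
Then $1/\delta\to0$, while the bias of Softmax Attention stays constant.

\subsection{Risk of One-Pass Attention}
The cache is divided arbitrarily into $N$ tiles of at most $B$ tokens.
We assume that a number $L>0$ is known such that
\begin{equation}\label{eq:load}
\Bigl\|\sum_{j\in I}w_jz_jz_j^\top\Bigr\|\le L\lambda\qquad\text{for every tile }I .
\end{equation}
For RBF weights $w_j=\exp(-\|z_j\|^2/h)$ we have $w_j\|z_j\|^2\le h/e$.
Thus \eqref{eq:load} holds with $L=Bh/(e\lambda)$ without any assumption on the keys.

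\begin{theorem}\label{thm:upper}
For all $n,d$ and every cache satisfying \eqref{eq:load}, SweepLLA (Algorithm~\ref{alg}) reads each tile once, carries $O(d)$ numbers between tiles, and uses $O(nd)$ arithmetic operations.
It returns $o=\sum_j\hat s_jv_j$, where the weights sum to one and do not depend on the values.
Averaged over the random order of the tiles, its risk ratio satisfies
\[
\delta\,\E J(\hat s)\ \le\
\begin{cases}
1+\frac14L\log\frac1L+CL\bigl(\log\frac1L\bigr)^{2/3},& L\le 1/64,\\[2pt]
CL,& L>1/64 .
\end{cases}
\]
\end{theorem}

For the converse we allow any computation and restrict only the state.

\begin{definition}[One-pass kernel]
A one-pass kernel with $S$ bits has free access to the query, the parameters, $N$, and a random seed independent of the cache contents.
The seed and $N$ determine the order in which the tiles are visited.
At each step the kernel replaces its $S$-bit state by an arbitrary measurable function of that state, the step number, and the keys and values of the current tile.
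Its output is a measurable function of the final state.
\end{definition}

\begin{theorem}\label{thm:lower}
Fix $B,h,\lambda$, use RBF weights, and let $L=Bh/(e\lambda)$.
For each $d$ take a one-pass kernel with $S=o(d^2)$ bits.
Let $R_d$ be the supremum of its risk ratio over caches with $n\le d^2$ and $\max_j\|z_j\|^2\le4h$.
\begin{enumerate}
\item[(i)] We have $\liminf_{d\to\infty}R_d\ge1+cL\log(2+1/L)$. If $L\le1/64$, then also
\[
\liminf_{d\to\infty}R_d\ \ge\ 1+\tfrac14L\log\tfrac1L-CL\log\log\tfrac1L .
\]
\item[(ii)] If the order is deterministic, for example chronological, then $R_d\to\infty$.
\end{enumerate}
\end{theorem}

The proofs are in Appendices~\ref{app:upper} and~\ref{app:lower}.
On the caches of Theorem~\ref{thm:lower}, SweepLLA needs only $O(d\log d)$ bits (see the remark ending Appendix~\ref{app:upper}).
The best relative excess risk with subquadratic state is therefore
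\[
\Theta\bigl(L\log(2+1/L)\bigr)\ \text{ for all }L,\qquad\text{and}\qquad \bigl(\tfrac14+o(1)\bigr)L\log\tfrac1L\ \text{ as }L\to0 .
\]
The restriction on the state is necessary, since $O(d^2)$ numbers suffice to compute LLA itself in one pass.

\paragraph{Origin of the Constant.}
The following heuristic guides both proofs.
A kernel with small state must in effect choose the weight of a token when it reads that token.
After a fraction $x$ of the cache, it can only estimate $\rho^\star$.
If the keys have second moment $\kappa\lambda I$, the estimation error adds $\frac{\kappa}{(1+\kappa)^2}\frac Lx\,dx$ to the risk ratio.
The prefactor is largest at $\kappa=1$, and integration over $L\le x\le1$ gives $\frac14L\log\frac1L$.

\subsection{Beyond the Local Linear Model}
Theorem~\ref{thm:upper} is a statement about weights, so it also applies when \eqref{eq:model} fails.

\begin{proposition}\label{prop:free}
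Assume \eqref{eq:load}. For arbitrary fixed values, with $\mathcal L^\star$ as in \eqref{eq:objective}, SweepLLA satisfies
\[
\E\|o-o^{\rm LLA}\|^2\le CL\log(2+1/L)\,\frac{\mathcal L^\star}{\delta}.
\]
\end{proposition}

\begin{proposition}\label{prop:rate}
Fix $d$ and $B$. Let the query and the keys be i.i.d.\ from any distribution on the unit ball, and let $v_j=f(k_j)+\varepsilon_j$.
Suppose that each coordinate of $f$ is $C^2$, with value, gradient and Hessian bounded in norm by one on the ball.
Suppose that, given the query and the keys, the $\varepsilon_j$ are independent and centered with coordinate variances at most one.
Use RBF weights with $\lambda=1$ and $h=n^{-2/(d+4)}$, and clip each coordinate of the SweepLLA output to $[-1,1]$. Then
\[
\E\|o-f(q)\|^2=O\bigl(n^{-4/(d+4)}\bigr),
\]
with a constant that depends only on $d$ and $B$.
\end{proposition}

This is the rate by which \citet{lla} separate the local linear estimator from the local constant one, whose boundary bias can limit it to $n^{-3/(d+3)}$.
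In this regime $L\to0$.
Both propositions are proved in Appendix~\ref{app:props}.

\section{Practical Algorithm}
\subsection{Solver-Free Primitives}
\paragraph{Error Feedback.}
SweepLLA gives the tokens of the $t$-th visited tile the weights $s_j=w_j(1-z_j^\top\rho_t)$, with a probe $\rho_t$ computed from earlier tiles.
Let $\Delta_t$ be the sum of $s_jz_j$ over that tile.
We maintain
\begin{equation}\label{eq:rec}
m_t=m_{t-1}+\Delta_t,\qquad u_t=u_{t-1}+g_t\Delta_t,\qquad \rho_t=(\beta m_{t-1}+g_tu_{t-1})/\lambda,
\end{equation}
starting from $m_0=u_0=0$.
The vector $m_t$ is the bias accumulated so far, and feeding it back lets later tiles cancel it.
The vector $u_t$ supplies a large gain at the start of the pass, when little is known about $\rho^\star$.
For $L\le1/64$ the schedule is
\begin{equation}\label{eq:sched}
\begin{gathered}
\epsilon=\min\bigl\{\tfrac14,(\log\tfrac1L)^{-1/3}\bigr\},\qquad \beta=2(1-\epsilon),\qquad \tau=\frac L{\epsilon^2}+\frac1N,\\
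G_0=\sqrt\tau,\qquad g_t=\frac{1-\beta(t-1)/N}{G_{t-1}},\qquad G_t=G_{t-1}+\frac{g_t}N .
\end{gathered}
\end{equation}
It depends only on $L$ and $N$.

\paragraph{Safe Normalization.}
The weights are signed, so their sum $D$ could be small for an unlucky order.
However, the risk of every normalized prefix is known exactly.
It equals $(U+\|m\|^2/\lambda)/D^2$, where $U$ is the running sum of $s_j^2/w_j$.
The algorithm returns the prefix for which this number is smallest.

\begin{algorithm}[ht]
\caption{SweepLLA Forward Pass for One Query}\label{alg}
\begin{algorithmic}[1]
\REQUIRE Query $q$, a cache with $N$ tiles, ridge $\lambda$, load bound $L$.
\STATE If $L>1/64$, set $\lambda\leftarrow64L\lambda$ and then $L\leftarrow1/64$. Take $\beta$ and $g_t$ from \eqref{eq:sched}.
\STATE Initialize $m,u,y,o\leftarrow0\in\R^d$, $D,U\leftarrow0$ and $J_{\rm best}\leftarrow\infty$.
\STATE Let $I_1,\dots,I_N$ be the tiles in uniformly random order.
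\FOR{$t=1$ to $N$}
\STATE Load tile $I_t$ and set $\rho\leftarrow(\beta m+g_tu)/\lambda$.
\STATE Compute $s_j=w_j(1-z_j^\top\rho)$ for $j\in I_t$, and $\Delta=\sum_{j\in I_t}s_jz_j$.
\STATE Update $m\leftarrow m+\Delta$, \ $u\leftarrow u+g_t\Delta$, \ $y\leftarrow y+\sum_{j\in I_t}s_jv_j$.
\STATE Update $D\leftarrow D+\sum_{j\in I_t}s_j$, \ $U\leftarrow U+\sum_{j\in I_t}w_j(1-z_j^\top\rho)^2$.
\STATE If $D>0$ and $(U+\|m\|^2/\lambda)/D^2<J_{\rm best}$, store this number in $J_{\rm best}$ and set $o\leftarrow y/D$.
\ENDFOR
\RETURN $o$
\end{algorithmic}
\end{algorithm}

\subsection{Parallel Form and Blockwise Algorithm}
Let the rows of $Q$ and $R$ be a block of queries and their current probes.
Let $K_t,V_t$ be the current tile, and let $P_t$ be the masked matrix of kernel weights, obtained from $QK_t^\top$ and the row norms.
In terms of the operator $\texttt{relmm}(R,Q,K)=RK^\top-(R\odot Q)\mathbf 1\mathbf 1^\top$ of \citet{lla}, one step computes
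\[
\Gamma=P_t\odot\bigl(1-\texttt{relmm}(R,Q,K_t)\bigr),\qquad
\Delta=\Gamma K_t-\operatorname{diag}(\Gamma\mathbf 1)\,Q,\qquad \Gamma V_t .
\]
These are four matrix products, against two for FlashAttention.
All remaining work is entrywise or rowwise.
The layout of the cache is unchanged, since only the order of the loop over tiles is randomized.
Theorem~\ref{thm:upper} holds for each query separately, so one random order can serve the whole block.

\section{Limitations and Future Directions}
\paragraph{Implementation and Training.}
The results are mathematical. We have not written a GPU kernel or trained a model.
Training would require a backward pass through \eqref{eq:rec} and a treatment of the discrete choice of prefix.

\paragraph{Weak Regularization.}
SweepLLA is nearly lossless when a single tile is light compared with the ridge.
For large $L$, Theorem~\ref{thm:lower} excludes a better worst-case order, but structured keys may allow more.
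Condition \eqref{eq:load} refers to the absolute scale of the weights, so subtracting a maximum from the scores requires rescaling $\lambda$ accordingly.

\paragraph{Shared State and Further Passes.}
The lower bound counts the entire state used to answer one query.
It does not cover a block of queries that jointly holds $\Omega(d^2)$ bits.
We also leave open the sharp risk for two or more random-order passes.

\appendix
\section{Appendix: Proof of Theorem~\ref{thm:upper}}\label{app:upper}
The claims about cost can be read from Algorithm~\ref{alg}.
Until the last step, assume $L\le1/64$, so that $L\le\epsilon^3$.
Replacing $z_j$ by $z_j/\sqrt\lambda$, we take $\lambda=1$.
Condition \eqref{eq:load} then gives
\begin{equation}\label{eq:tile}
\Bigl\|\sum_{j\in I}x_jz_j\Bigr\|^2\le L\sum_{j\in I}\frac{x_j^2}{w_j}\qquad\text{for every tile $I$ and all real }x_j .
\end{equation}
Define
\[
\Phi(m,u)=\tfrac12\bigl(\beta\|m\|^2+\|u\|^2\bigr),\qquad c_t=\tfrac12(\beta+g_t^2).
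\]
For any $m,u,\Delta$ and $p=\beta m+g_tu$, expansion and Cauchy--Schwarz give
\begin{equation}\label{eq:energy}
\Phi(m+\Delta,u+g_t\Delta)=\Phi(m,u)+p^\top\Delta+c_t\|\Delta\|^2,\qquad \|p\|^2\le4c_t\Phi(m,u).
\end{equation}

\subsection{Estimation of the Gains}
\begin{lemma}\label{lem:gain}
The schedule \eqref{eq:sched} is well defined, and
\[
Lc_t\le\tfrac32\epsilon^2,\qquad c_t\le\frac{2N}{\epsilon t},\qquad
\frac1N\sum_tc_t\le\frac14\log\frac1L+\frac2\epsilon,\qquad \frac1N\sum_tc_t^2\le\frac1L .
\]
\end{lemma}
\begin{proof}
Squaring the recursion gives $G_t^2\ge G_{t-1}^2+\frac2N(1-\beta\frac{t-1}N)$.
By induction, with $x=(t-1)/N$,
\[
G_{t-1}^2\ge\tau+2x-\beta x^2\ge\tau+2\epsilon x>0 .
\]
Since $|1-\beta x|\le1$,
\[
c_t\le1+\frac1{2(\tau+2x-\beta x^2)}
=1+\frac1{2\tau+4x}+\frac{\beta x^2}{2(\tau+2x)(\tau+2x-\beta x^2)}
\le\frac1{2\tau+4x}+\frac1\epsilon .
\]
In the last step the final fraction is at most $1/(4\epsilon)$.
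The first claim follows from $\tau\ge L/\epsilon^2$ and $L\le\epsilon^3$.
The second follows from $\tau\ge1/N$.
Comparing sums with integrals, we get
\[
\frac1N\sum_tc_t\le\frac1{2\tau N}+\frac14\log\Bigl(1+\frac2\tau\Bigr)+\frac1\epsilon,\qquad
\frac1N\sum_tc_t^2\le\frac1{2\tau^2N}+\frac1{4\tau}+\frac2{\epsilon^2}\le\frac{\frac34\epsilon^2+2\epsilon}{L}.
\]
These give the last two claims, because $1+2/\tau\le1/L$ and $\epsilon\le\frac14$.
\end{proof}

\subsection{Estimation of the Sampling Error}
Let $\mathcal F_t$ be generated by $I_1,\dots,I_t$, and put
\[
\zeta_t=\sum_{j\in I_t}s_j^\star z_j-\frac{\rho^\star}N,\qquad
\bar\zeta_t=\E[\zeta_t\mid\mathcal F_{t-1}]=\frac{\zeta_t+\dots+\zeta_N}{N-t+1}.
\]
The $\zeta_t$ are a random permutation of $N$ fixed vectors with sum zero.
By \eqref{eq:tile} and $J(s^\star)=\delta$,
\begin{equation}\label{eq:zeta}
\sum_t\|\zeta_t\|^2+\frac{\|\rho^\star\|^2}N\le L\delta,\qquad \|\rho^\star\|^2\le\delta .
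\end{equation}

\begin{lemma}\label{lem:YZ}
The variables $Y=\delta^{-1}\sum_tc_t\|\zeta_t\|^2$ and $Z=\delta^{-1/2}\sum_t\sqrt{c_t}\,\|\bar\zeta_t\|$ satisfy
\[
\E Y\le\tfrac14L\log\tfrac1L+2L/\epsilon,\qquad \E Y^2\le L,\qquad \E Z^4\le CL^2/\epsilon^2 .
\]
\end{lemma}
\begin{proof}
We have $\E\|\zeta_t\|^2\le L\delta/N$.
Cauchy--Schwarz and \eqref{eq:zeta} give $Y^2\le L\delta^{-1}\sum_tc_t^2\|\zeta_t\|^2$.
Both bounds on $Y$ now follow from Lemma~\ref{lem:gain}.

The expectation of a continuous convex function of a sum of vectors sampled without replacement is at most its expectation under sampling with replacement \citep{hoeff,gn}.
Hence, for $k=N-t+1$,
\[
\E\|k\bar\zeta_t\|^4\le k\,\E\|\zeta_1\|^4+3k^2(\E\|\zeta_1\|^2)^2\le\frac{4k}N(L\delta)^2 .
\]
Minkowski's inequality and $c_t\le2N/(\epsilon t)$ yield
\[
(\E Z^4)^{1/4}\le2\sqrt{\frac L\epsilon}\cdot\frac1N\sum_{t=1}^N\Bigl(\frac tN\Bigr)^{-1/2}\Bigl(\frac{N-t+1}N\Bigr)^{-3/4}\le C\sqrt{\frac L\epsilon}.\qedhere
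\]
\end{proof}

\begin{lemma}\label{lem:self}
Let $p_t\in\R^d$ and $A_t\ge0$ be $\mathcal F_{t-1}$-measurable.
Suppose that $A_t$ is nondecreasing and $\|p_t\|\le2\sqrt{c_t}A_t$.
Then there is a random variable $X\ge0$ with
\[
\max_k\Bigl|\sum_{t\le k}p_t^\top\zeta_t\Bigr|\le\sqrt\delta\,A_NX,\qquad
\E X^2\le CL\bigl(\log\tfrac1L+\tfrac1\epsilon\bigr),\qquad \E X^4\le CL .
\]
\end{lemma}
\begin{proof}
Let $M_k=\sum_{t\le k}(p_t/A_t)^\top(\zeta_t-\bar\zeta_t)$, with $0/0=0$.
This is a martingale whose sum of squared increments satisfies $[M]_N\le8\delta(Y+Z^2)$.
Summation by parts gives
\[
\Bigl|\sum_{t\le k}A_t(M_t-M_{t-1})\Bigr|\le2A_N\max_t|M_t| .
\]
Also $\sum_t|p_t^\top\bar\zeta_t|\le2\sqrt\delta A_NZ$.
So we may take $X=2Z+2\delta^{-1/2}\max_t|M_t|$.
The Burkholder--Davis--Gundy inequality states that $\E\max_t|M_t|^r\le C\,\E[M]_N^{r/2}$ for $r=2,4$ \citep{burk}.
Together with Lemma~\ref{lem:YZ} and $L\le\epsilon^3$, it gives the moment bounds.
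\end{proof}

\subsection{Distance to the LLA Weights}
Let $s$ be the unnormalized weights of the full pass.
Put $\sigma=s-s^\star$ and $\chi=J(\sigma)/\delta$.

\begin{lemma}\label{lem:chi}
We have $\E\chi\le(\frac14+C\epsilon)L\log\frac1L+CL/\epsilon^2$ and $\E\chi^2\le CL/\epsilon$.
\end{lemma}
\begin{proof}
Center the state by setting
\[
\tilde m_t=m_t-\tfrac tN\rho^\star,\qquad \tilde u_t=u_t-G_t\rho^\star,\qquad \Psi_t=\Phi(\tilde m_t,\tilde u_t).
\]
The schedule was chosen so that $\beta\frac{t-1}N+g_tG_{t-1}=1$.
Therefore the error of the probe is
\[
e_t:=\rho_t-\rho^\star=\beta\tilde m_{t-1}+g_t\tilde u_{t-1}.
\]
By \eqref{eq:zeta}, $\Psi_0=\frac12\tau\|\rho^\star\|^2\le L\delta/\epsilon^2$.

For $j\in I_t$ we have $\sigma_j=-w_jz_j^\top e_t$.
Let $\eta_t=\sum_{j\in I_t}\sigma_jz_j$ and $\theta_t=\sum_{j\in I_t}\sigma_j^2/w_j$.
Then $e_t^\top\eta_t=-\theta_t$, and $\|\eta_t\|^2\le L\theta_t$ by \eqref{eq:tile}.
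The increments of $\tilde m$ and $\tilde u$ are $\zeta_t+\eta_t$ and $g_t(\zeta_t+\eta_t)$.
So \eqref{eq:energy} gives
\[
\Psi_t-\Psi_{t-1}=e_t^\top\zeta_t-\theta_t+c_t\|\zeta_t+\eta_t\|^2
\le e_t^\top\zeta_t-(1-2\epsilon)\theta_t+(1+\epsilon)c_t\|\zeta_t\|^2,
\]
where we used $(1+1/\epsilon)Lc_t\le2\epsilon$.
Summing, we obtain for every $k$
\begin{equation}\label{eq:master}
\Psi_k+(1-2\epsilon)\sum_{t\le k}\theta_t\le\frac{L\delta}{\epsilon^2}+(1+\epsilon)\delta Y+\sum_{t\le k}e_t^\top\zeta_t .
\end{equation}
Since $\tilde m_N=\sum_j\sigma_jz_j$ and $\beta/2=1-\epsilon$, the left side at $k=N$ is at least $(1-2\epsilon)\delta\chi$.

Let $\Psi^\ast=\max_{0\le k\le N}\Psi_k$.
By \eqref{eq:energy}, Lemma~\ref{lem:self} applies to $p_t=e_t$ and $A_t=\max_{k<t}\sqrt{\Psi_k}$.
It bounds the last sum in \eqref{eq:master} by $\sqrt{\delta\Psi^\ast}X\le\frac12\Psi^\ast+\frac12\delta X^2$.
Maximizing over $k$ and then taking $k=N$, we get
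\begin{equation}\label{eq:path}
\Psi^\ast/\delta+\chi\le C\bigl(L/\epsilon^2+Y+X^2\bigr).
\end{equation}
Squaring gives $\E\chi^2\le C(L^2/\epsilon^4+L)\le CL/\epsilon$.

For the mean, the martingale part of the last sum in \eqref{eq:master} vanishes.
By \eqref{eq:path},
\[
\frac1\delta\E\sum_te_t^\top\zeta_t=\frac1\delta\E\sum_te_t^\top\bar\zeta_t
\le2\E\bigl[Z\sqrt{\Psi^\ast/\delta}\bigr]
\le\frac{\epsilon\,\E\Psi^\ast}\delta+\frac{\E Z^2}\epsilon
\le C\epsilon L\log\frac1L+\frac{CL}{\epsilon^2}.
\]
Take expectations in \eqref{eq:master} at $k=N$, insert the bound on $\E Y$, and divide by $1-2\epsilon$.
\end{proof}

\subsection{Estimation of the Normalizer}
\begin{lemma}\label{lem:safe}
There is a random variable $X'$ with $\E X'^4\le CL$ such that $\delta J(\hat s)\le C(1/\epsilon+X'^2)$ for every order of the tiles.
\end{lemma}
\begin{proof}
Let $D_k,U_k$ be the values of $D,U$ after $k$ tiles.
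Put $H_k=\Phi(m_k,u_k)+U_k$ and $H=\max_kH_k$.
Since $\rho_t^\top\Delta_t=\sum_{j\in I_t}(s_j-s_j^2/w_j)$, identity \eqref{eq:energy} gives
\[
D_k=H_k-\sum_{t\le k}c_t\|\Delta_t\|^2\ge H_k-\tfrac32\epsilon^2U_k\ge\tfrac78H_k .
\]
Moreover $U_k+\|m_k\|^2\le\frac43H_k$.
So if $H_k>0$, the normalized $k$-th prefix has risk at most $2/H_k$.
The first nonempty tile makes $H$ positive, and hence $J(\hat s)\le2/H$.

To bound $H$ from below, multiply the identity $1=s_j/w_j+z_j^\top\rho_t$, valid for $j\in I_t$, by $s_j^\star$ and sum:
\[
\delta=\sum_j\frac{s_j^\star s_j}{w_j}+\frac1N\sum_t\rho_t^\top\rho^\star+\sum_t\rho_t^\top\zeta_t .
\]
The first term is at most $\sqrt{\delta H}$.
By \eqref{eq:energy} and Lemma~\ref{lem:gain}, the second is at most $\frac2N\sqrt{\delta H}\sum_t\sqrt{c_t}\le6\sqrt{\delta H/\epsilon}$.
Lemma~\ref{lem:self}, applied to $p_t=\rho_t$ and $A_t=\max_{k<t}\sqrt{H_k}$, bounds the third by $\sqrt{\delta H}X'$.
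Thus $\delta/H\le(1+6/\sqrt\epsilon+X')^2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}
\begin{proof}
By \eqref{eq:pyth}, $2D_N-J(s)=\delta(1-\chi)$.
If $\chi\le\frac12$, then $D_N>0$ and $D_N^2/J(s)\ge2D_N-J(s)$.
The full pass is then an eligible prefix, so $\delta J(\hat s)\le1/(1-\chi)\le1+\chi+2\chi^2$.
If $\chi>\frac12$ we use Lemma~\ref{lem:safe}.
In both cases
\[
\delta J(\hat s)\le1+\chi+C\chi^2/\epsilon+CX'^4 .
\]
Lemma~\ref{lem:chi} now gives
\[
\delta\,\E J(\hat s)\le1+\bigl(\tfrac14+C\epsilon\bigr)L\log\tfrac1L+CL/\epsilon^2 .
\]
The choice of $\epsilon$ in \eqref{eq:sched} proves the first case of the theorem.

For $L>1/64$ the algorithm runs with the ridge $\lambda'=64L\lambda$, for which the load is $1/64$.
Let $J'$ and $\delta'$ be the corresponding quantities.
Then $J\le64LJ'$ and $\delta\le\delta'$, so $\delta\,\E J(\hat s)\le64L\,\delta'\,\E J'(\hat s)\le CL$.
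\end{proof}

\begin{remark}[Finite precision]
Fix $B,h,\lambda$ and consider the caches of Theorem~\ref{thm:lower}, whose weights lie in $[e^{-4},1]$.
The proof of Lemma~\ref{lem:safe} gives $e^{-4}\le H_k\le2\delta\le2n$ and $D_k\ge\frac78e^{-4}$ for $k\ge1$ and every order.
The difference between two runs of \eqref{eq:rec} from different states obeys the calculation in Lemma~\ref{lem:chi} with $\zeta_t=0$.
Its $\Phi$-norm therefore never increases, and rounding errors accumulate at most additively.
Thus $O(\log d)$ bits per number give all prefix weights and prefix risks within $d^{-10}$.
The selected prefix is then optimal within $2d^{-10}$, and it is still independent of the values.
Truncating the Gaussian values at a sufficiently large power of $d$ has an exponentially small effect.
Since $1/\delta\ge d^{-2}$, the risk ratio changes by $o(1)$.
\end{remark}

\section{Appendix: Proof of Theorem~\ref{thm:lower}}\label{app:lower}
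In this appendix $O(\cdot)$ and $o(\cdot)$ refer to $d\to\infty$ with all other parameters fixed.
We use two standard facts about $N\times d$ random matrices \citep{versh}.
If the rows are independent, centered and uniformly sub-Gaussian, the expected squared operator norm is $O(N+d)$.
If the entries are independent standard Gaussians and $d\le N=O(d)$, then with probability tending to one all singular values lie between $\sqrt N-\sqrt d-o(\sqrt d)$ and $\sqrt N+\sqrt d+o(\sqrt d)$.

\subsection{An Information Inequality for One-Pass Kernels}
Draw the keys at random and list the tiles in the order visited.
Split this list into $K$ consecutive segments, with token sets $\mathcal I_1,\dots,\mathcal I_K$.
Let $\mathcal K_k$ be generated by the keys in the first $k$ segments.
Let $a\in\R^d$ be a bounded random vector.
Assume that $a$ and the listed keys are jointly independent of $b$, $W$, the noise and the seed.
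Put
\[
a_k=\E[a\mid\mathcal K_k],\qquad \Sigma_k=\sum_{j\in\mathcal I_k}w_jz_jz_j^\top,
\]
and define
\begin{equation}\label{eq:cost}
\mathcal C=\lambda\E\|a\|^2+\E\sum_k\sum_{j\in\mathcal I_k}w_j(1-z_j^\top a_k)^2
=\E\mathcal Q(a)-\E\sum_k\sum_{j\in\mathcal I_k}w_j\bigl(z_j^\top(a-a_k)\bigr)^2 .
\end{equation}

\begin{lemma}\label{lem:info}
Suppose that $\Cov(a\mid\mathcal K_k)\preceq\Lambda I$ almost surely for all $k$, where $\Lambda$ is a constant.
If a one-pass kernel with $S$ bits satisfies $\E[\delta\|o-b\|^2]\le dR$, then
\[
\E\sqrt\delta\le\sqrt R\,\Bigl(\sqrt{1+\mathcal C}+\sum_{k=1}^K\sqrt{2S\Lambda\,\E\|\Sigma_k\|/d}\Bigr).
\]
\end{lemma}
\begin{proof}
\emph{Step 1: a vector independent of the values.}
Let
\[
\Xi=b-\lambda Wa-\sum_j\sqrt{w_j}\,(1-z_j^\top a)\,\xi_j .
\]
Given $a$ and the keys, $\Xi$, $b$ and the values are centered and jointly Gaussian.
We have $\Cov(\Xi,b)=I$ and $\Cov(\Xi,v_j)=(1-a^\top z_j)I-(1-z_j^\top a)I=0$.
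So $\Xi$ is conditionally independent of $o$, and
\begin{equation}\label{eq:score}
d\,\E\sqrt\delta=\E\bigl[\sqrt\delta\,(b-o)^\top\Xi\bigr].
\end{equation}
Write $\Xi=\Xi_0+\sum_kM_k(a-a_k)$, where $M_k=\sum_{j\in\mathcal I_k}\sqrt{w_j}\,\xi_jz_j^\top$.
The vector $\Xi_0$ is obtained from $\Xi$ by replacing $a$ with $a_k$ in the coefficient of $\xi_j$ for $j\in\mathcal I_k$.
Hence $\E\|\Xi_0\|^2=d(1+\mathcal C)$.

\emph{Step 2: the state retains little of $M_k$.}
Let $\xi$ be a standard Gaussian vector, $A$ an event of positive probability, and $\mu=\E[\xi\mid A]$.
Jensen's inequality gives
\[
e^{\|\mu\|^2}\le\E[e^{\mu^\top\xi}\mid A]\le e^{\|\mu\|^2/2}/\mathbb P(A).
\]
Thus $\E\|\E[\xi\mid T]\|^2\le2S$ whenever $T$ takes at most $2^S$ values.

Let $\mathcal G_k$ be generated by all keys, $a$, $b$, $W$, the seed, the noise outside $\mathcal I_k$, and the state at the end of segment $k$.
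Put $F_k=\E[M_k\mid\mathcal G_k]$.
Once the other variables in this list are fixed, the state is a function of the noise in $\mathcal I_k$ with at most $2^S$ values.
Therefore $\E[\|F_k\|_F^2\mid\mathcal K_k]\le2S\|\Sigma_k\|$.
That function involves neither $a$ nor later keys.
So $F_k$ and $a$ are independent given $\mathcal K_k$, and
\[
\E\|F_k(a-a_k)\|^2\le2S\Lambda\,\E\|\Sigma_k\| .
\]

\emph{Step 3: conclusion.}
The vector $\sqrt\delta\,(b-o)$ is $\mathcal G_k$-measurable for every $k$.
We may therefore replace each $M_k$ by $F_k$ in \eqref{eq:score}.
Cauchy--Schwarz, applied to each term, completes the proof.
\end{proof}

In all instances below, $K$, $\Lambda$ and $\E\|\Sigma_k\|$ are $O(1)$, and $n=O(d)$.
With $S=o(d^2)$ the lemma gives
\begin{equation}\label{eq:use}
\E\sqrt\delta\le\sqrt{R_d}\,\bigl(\sqrt{\mathcal C}+o(\sqrt d)\bigr).
\end{equation}
Each tile will consist of $B$ copies of one key.
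In the first two instances the tiles are exchangeable.
The visited sequence then has the same law for every seed, as the lemma requires.

\subsection{Lower Bound for Small Loads}
\begin{lemma}\label{lem:small}
For all $0<\ell\le\min\{L,1/64\}$ and $0<\gamma\le1$,
\[
\liminf_{d\to\infty}R_d\ \ge\ (1-\ell)^2\Bigl(1-\frac{\ell\log(1+\gamma/\ell)}{2(2+\gamma)}\Bigr)^{-1}.
\]
\end{lemma}
\begin{proof}
\emph{Step 1: the instance.}
Let $N=\lceil d/\ell\rceil$, $\nu=d/\gamma$ and $\alpha=1/(2+\gamma)$.
Draw $p_1,\dots,p_d$ independently from $\mathrm{Beta}(\nu/2,\nu/2)$, and put $r_i=(2p_i-1)/\sqrt d$.
Given $r$, draw $x_1,\dots,x_N\in\{\pm d^{-1/2}\}^d$ with all entries independent and $\E[x_t\mid r]=r$.

Choose $h'\le h$ such that $\bar w=Be^{-h'/h}$ satisfies $\bar wh'/\lambda=\ell$.
This is possible because $\ell\le L$.
Tile $t$ uses the centered key $\sqrt{h'}x_t$. Then
\[
\mathcal Q(\rho)=\bar w\,\mathcal Q_0(\sqrt{h'}\rho),\qquad \mathcal Q_0(\varphi)=\sum_t(1-x_t^\top\varphi)^2+\|\varphi\|^2/\ell .
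\]
We take $\varphi=\alpha d\,r$ and $a=\varphi/\sqrt{h'}$.
Segment $k$ ends at tile $N_k=\lfloor kN/K\rfloor$.

The moments of the Beta law give $\E(2p_i-1)^2=1/(\nu+1)$ and $\E r_i^{2l}=O(d^{-2l})$ for each fixed $l$.
In particular $d\|r\|^2\to\gamma$ in $L^p$ for every finite $p$.
Given $\mathcal K_k$, the $p_i$ are independent Beta variables, and
\begin{equation}\label{eq:post}
\mathrm{Var}(r_i\mid\mathcal K_k)\le\frac1{d\nu},\qquad
\E\,\mathrm{Var}(r_i\mid\mathcal K_k)=\frac{\nu}{d(\nu+1)(\nu+N_k)} .
\end{equation}
So $\Lambda=O(1)$.
Writing $x_t=r+(x_t-r)$ and using $N\E\|r\|^2=O(1)$ shows that $\E\|\Sigma_k\|=O(1)$.

\emph{Step 2: the value of $\mathcal C$.}
Since $\E[x_tx_t^\top\mid r]=I/d+rr^\top-\operatorname{diag}(r_i^2)$,
\[
\frac{\E[\mathcal Q_0(\varphi)\mid r]}N=1-2r^\top\varphi+\frac{\|\varphi\|^2}d+(r^\top\varphi)^2-\sum_ir_i^2\varphi_i^2+\frac{\|\varphi\|^2}{\ell N}.
\]
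This converges in $L^2$ to $1-2\alpha\gamma+\alpha^2\gamma(2+\gamma)=2\alpha$.
Given $r$, the variables $x_t^\top\varphi$ are i.i.d., and $\E(x_t^\top\varphi)^4=O(1)$.
Hence $\mathcal Q_0(\varphi)/N\to2\alpha$ in $L^2$.

By \eqref{eq:post}, each tile of segment $k$ contributes $(1+o(1))\,\bar w\alpha^2d/(\nu+N_k)$ to the subtracted term in \eqref{eq:cost}.
Therefore
\begin{equation}\label{eq:costlim}
\frac{\mathcal C}{\bar wN}\ \longrightarrow\ 2\alpha-\alpha^2\ell\cdot\frac1K\sum_{k=1}^K\frac1{\ell/\gamma+k/K}.
\end{equation}

\emph{Step 3: the value of $\delta$.}
Let $\psi=\sum_t(1-x_t^\top\varphi)x_t-\varphi/\ell$, which equals $-\frac12\nabla\mathcal Q_0(\varphi)$.
Strong convexity gives $\mathcal Q_0(\varphi)-\min\mathcal Q_0\le\ell\|\psi\|^2$.
We have
\[
\E[\psi\mid r]=N\Bigl(1-\alpha-\alpha d\|r\|^2-\frac{\alpha d}{\ell N}\Bigr)r+N\alpha d\,(r_i^3)_{i\le d}.
\]
The scalar in parentheses tends to $1-\alpha(2+\gamma)=0$ in $L^4$.
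So the expected squared norm of $\E[\psi\mid r]$ is $o(N)$.
The $x_t$ are conditionally independent unit vectors, so $\E\|\psi-\E[\psi\mid r]\|^2\le\E\mathcal Q_0(\varphi)$.
It follows that
\[
\E[\mathcal Q(a)-\delta]\le(\ell+o(1))\,2\alpha\bar wN .
\]
With probability $1-o(1)$ we have $\mathcal Q(a)\ge(1-o(1))\,2\alpha\bar wN$.
On this event, use $\sqrt\delta\ge\sqrt{\mathcal Q(a)}-(\mathcal Q(a)-\delta)/\sqrt{\mathcal Q(a)}$.
This gives
\[
\E\sqrt\delta\ge(1-\ell-o(1))\sqrt{2\alpha\bar wN}.
\]
Insert this bound and \eqref{eq:costlim} into \eqref{eq:use}.
Let $d\to\infty$ and then $K\to\infty$.
The Riemann sum in \eqref{eq:costlim} tends to $\log(1+\gamma/\ell)$, which proves the lemma.
\end{proof}

\subsection{Lower Bound for Large Loads}
\begin{lemma}\label{lem:large}
We have $\liminf_{d\to\infty}R_d\ge cL$.
\end{lemma}
\begin{proof}
Fix $r\in\R^d$ with $\|r\|^2=h/d$.
Use four segments of $d'=\lfloor d/2\rfloor$ tiles each.
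Tile $t$ has the centered key $r+y_t$, where the $y_t$ are independent and uniform on the sphere of radius $\sqrt h$.
Then $\|z_j\|^2\le4h$, $w_j\ge e^{-4}$ and $\E\|\Sigma_k\|=O(1)$.

Let $\Pi_k$ be the projection onto the orthogonal complement of the vectors $y_t$ in segment $k$.
Define
\[
a_0=\frac r{\|r\|^2},\qquad a_k=\frac d{d-d'}\,\Pi_ka_{k-1},\qquad a=a_4 .
\]
Since $\E\Pi_k=\frac{d-d'}dI$, this is a martingale, so indeed $a_k=\E[a\mid\mathcal K_k]$.
Also $\|a_k\|\le16\|a_0\|$ and $\E\|a\|^2\le16d/h$.

For a unit vector $x$, the variable $x^\top\Pi_kx$ has a Beta law with variance at most $1/(2d)$.
The component of $\Pi_kx$ orthogonal to $x$ has norm at most one, and the law of $\Pi_kx$ is invariant under orthogonal maps that fix $x$.
Thus $\Cov(\Pi_kx)\preceq(C/d)I$.
Summing over martingale increments, we see that $\Cov(a\mid\mathcal K_k)$ and $\Cov(a_k)$ are at most $(C/h)I$.

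For a tile $t$ in segment $k$ we have $y_t^\top a_k=0$.
So $1-(r+y_t)^\top a_k=r^\top(a_0-a_k)$, which has second moment at most $C/d$.
Hence
\[
\mathcal C\le16\lambda d/h+O(1).
\]

It remains to bound $\delta$.
Realize $\sqrt{d/h}\,y_t$ as the rows of a standard Gaussian $4d'\times d$ matrix $\mathsf G$, rescaled to length $\sqrt d$.
With probability $1-o(1)$, we have $\|\mathsf G\|\le C\sqrt d$, and the rescaling changes $\mathsf G$ by $o(\sqrt d)$ in operator norm.
With the same probability, the projection of the columns of $\mathsf G$ onto $\mathbf 1^\perp$ has least singular value at least $c\sqrt d$.
Then $\|x_0\mathbf 1+\mathsf Gx\|\ge c\sqrt d\,\|x\|$ for all $x_0\in\R$ and $x\in\R^d$.
The triangle inequality gives the same bound, with a smaller $c$, for $|x_0|$ in place of $\|x\|$.
On this event, for every $\rho$,
\[
\mathcal Q(\rho)\ge cB\bigl(d(1-r^\top\rho)^2+h\|\rho\|^2\bigr)\ge cBd\bigl((1-r^\top\rho)^2+(r^\top\rho)^2\bigr)\ge cBd/2 .
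\]
So $\E\sqrt\delta\ge c\sqrt{Bd}$ for large $d$, and \eqref{eq:use} gives $\liminf R_d\ge cBh/\lambda$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
\begin{proof}
(i) For $L\le1/64$, apply Lemma~\ref{lem:small} with $\ell=L$ and $\gamma=1/\log(1/L)$.
It gives
\[
\liminf R_d\ge(1-2L)\Bigl(1+\frac L4\Bigl(1-\frac\gamma2\Bigr)\Bigl(\log\frac1L-\log\log\frac1L\Bigr)\Bigr),
\]
which implies the second bound.
It also implies the first bound for $L\le L_1$, where $L_1$ is a small absolute constant.
Lemma~\ref{lem:large} gives the first bound for $L\ge L_2$, where $L_2$ is a large absolute constant.
For $L_1\le L\le L_2$, use Lemma~\ref{lem:small} with $\ell=L_1$.

(ii) The order is deterministic, so we may prescribe the visited sequence.
Fix an integer $\kappa\ge1$.
The first segment has $\kappa$ tiles for each of the $2d$ centered keys given by $\pm\sqrt h$ times a coordinate vector.
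Its total weight is $\omega=2\kappa dB/e$, and $\Sigma_1=2\kappa L\lambda I$.
The second segment repeats one centered key $r$, drawn uniformly from the sphere $\|r\|^2=\lambda/\omega$, until its total weight is at least $2\kappa L\omega$.
This takes $O(d)$ tiles, and $\|\Sigma_2\|=O(1)$.
For every $\rho$,
\[
\mathcal Q(\rho)\ge2\kappa L\omega\bigl((r^\top\rho)^2+(1-r^\top\rho)^2\bigr)\ge\kappa L\omega .
\]
Take $a=r/\|r\|^2$.
Then $a_1=0$, $a_2=a$, $\Lambda=\omega/(\lambda d)=O(1)$ and $\mathcal C=2\omega$.
By \eqref{eq:use}, $\liminf R_d\ge\kappa L/2$.
Since $\kappa$ is arbitrary, $R_d\to\infty$.
\end{proof}

\section{Appendix: Proofs of Propositions~\ref{prop:free} and~\ref{prop:rate}}\label{app:props}
\begin{proof}[Proof of Proposition~\ref{prop:free}]
Let $x=\hat s-s^\star/\delta$, and let $(b,W)$ attain the minimum in \eqref{eq:objective}.
Since $\sum_jx_j=0$,
\[
o-o^{\rm LLA}=\sum_jx_j(v_j-b-Wz_j)+W\sum_jx_jz_j .
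\]
Cauchy--Schwarz gives $\|o-o^{\rm LLA}\|^2\le J(x)\mathcal L^\star$.
By \eqref{eq:pyth}, $J(x)=J(\hat s)-1/\delta$.
Now apply Theorem~\ref{thm:upper}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:rate}]
Here constants may depend on $d$ and $B$, and it suffices to treat one coordinate.
Let $T=\sum_jw_j\|z_j\|^4$.
Fix the query, the keys and the order.
By Taylor's formula and Cauchy--Schwarz, the squared bias before clipping is at most $(1+T)J(\hat s)$.
Since $w_j\le1$, the variance is at most $J(\hat s)$.
Theorem~\ref{thm:upper}, with $L=Bh/e\le B/e$, bounds the average of $J(\hat s)$ over the order by $C/\delta$.
Given the query and the keys, the mean squared error after clipping is therefore at most
\[
\min\Bigl\{4,\frac{C(1+T)}\delta\Bigr\}\le\frac{C(1+T)}{1+\delta}.
\]

We average this bound by the leave-one-out leverage argument of \citet{fw}.
Label the keys and the query $x_0,\dots,x_n$.
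Let $\delta_i,T_i$ be the quantities obtained when $x_i$ is the query and the other points are the keys.
Partition $\R^d$ into a grid of cubes of diameter $\sqrt h$, of which $O(h^{-d/2})$ meet the ball.

If $x_i$ lies in the cube $A$, all its weights within $A$ are at least $1/e$. Hence
\[
1+\delta_i\ge\frac1e\min\Bigl\{\sum_{j:\,x_j\in A}\phi(x_j)^2:\ \phi\text{ affine},\ \phi(x_i)=1\Bigr\}.
\]
The minimum is the reciprocal of the $i$-th diagonal entry of the projection matrix for affine regression on the points in $A$.
That matrix has trace at most $d+1$.
So $\sum_{i:\,x_i\in A}(1+\delta_i)^{-1}\le e(d+1)$.

If $x_A$ is the center of $A$, then $T_i\le Ch^2\sum_j\exp(-\|x_j-x_A\|^2/(4h))$ for $x_i\in A$.
For each $j$, these exponentials sum to at most $C$ over all cubes.
Consequently
\[
\sum_{i=0}^n\frac{1+T_i}{1+\delta_i}\le C\bigl(h^{-d/2}+nh^2\bigr).
\]
By exchangeability, the risk is at most $C(h^{-d/2}/n+h^2)=O(n^{-4/(d+4)})$.
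\end{proof}

\end{document}
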